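# How the staircase of the RRE and GMRES survives a symmetric perturbation

Claude

*Autonomous unpublished manuscript*

**Summary.** For a real skew symmetric matrix, the reduced rank extrapolation (RRE), or equivalently GMRES, makes no progress at the odd steps, and the minimal polynomial extrapolation (MPE) breaks down there. We ask what remains of this staircase when the symmetric part $C_s$ of the matrix $C$ is not zero. Let $c_k^2=1-\|r_k\|^2/\|r_{k-1}\|^2$ measure the progress at step $k$. For every real nonsingular matrix and every real initial residual, we prove that
$$\sum_k c_{k-1}c_k\le 4\,\|C^{-1}\|\,\|C_s\|_1 ,$$
where $\|\cdot\|_1$ is the trace norm. The constant 4 is optimal. The inequality extends to non-overlapping pairs of steps of opposite parity and to the Schatten norms with $p\ge1$. For an invertible operator on a real Hilbert space with compact symmetric part, every non-terminating run stagnates asymptotically at every second step. These need not be the odd steps. If $r_0$ is not orthogonal to any real eigenvector of $C^T$, their parity is fixed by the mod 2 index of the skew symmetric part.

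*Mathematics Subject Classification:* 65F10, 65B05, 47A53

## 1. Introduction

This work concerns the RRE and the MPE, applied in exact arithmetic to a real linear system $Cx=b$. They are equivalent to GMRES [14] and to the method of Arnoldi, respectively [15]. Jbilou and Sadok [9, Theorem 5] proved that $\|r_{2j+1}\|=\|r_{2j}\|$ for the RRE whenever $C$ is skew symmetric and nonsingular; an example had been given by Brown [4]. The convergence curve is thus a staircase.

Later work identified the even iterates with those of methods for the normal equations [8], [7], and treated singular and shifted skew symmetric matrices (see [5] and its references). These results rely on the tridiagonal form of the Arnoldi matrix, which a general symmetric perturbation destroys. Short recurrences for the opposite situation, a skew symmetric part of low rank, are given in [2].

We ask whether the staircase is stable, and whether a perturbation can move the stagnation from the odd steps to the even ones. We have not found these questions in the literature. Continuity does not answer them, because it gives no control that is uniform in the step and in the dimension.

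After recalling the geometry of the two methods in Sect. 2, we give three answers.

* In Sect. 3, we show that $c_k\le\|C_sC^{-1}\|$ at every odd step. A perturbation of small norm therefore preserves the staircase throughout the run.
* In Sect. 4, we prove the main inequality, which needs no smallness assumption. It bounds, independently of the dimension and of $r_0$, how often the productive steps can change parity.
* In Sect. 5, we determine the final parity of a non-terminating run for an invertible operator without real essential spectrum. It is decided by the number of real eigenvalues present in $r_0$. For singular integral operators $aI+bJ+K$ on the circle, with $b\neq0$ and $K$ compact, we obtain the exact limits of $\|r_k\|/\|r_{k-1}\|$. This is a counterpart of Moret's theorem [12] that these ratios tend to zero for $I+K$.

Examples are given in the last section. For normal operators, a period two is suggested by Widom's asymptotics for extremal polynomials on several arcs [17]. We assume no normality.

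*Notations:* The space is $\mathbb R^N$ or a real separable Hilbert space, and $C$ is bounded with a bounded inverse. As in [9], $C=C_s-C_t$, where $C_s=(C+C^T)/2$. The orthogonal projector onto a closed subspace $S$ is $P_S$, and $S\ominus S'=S\cap S'^\perp$. For a compact operator $E$, the numbers $\mu_1(E)\ge\mu_2(E)\ge\cdots$ are its singular values, and $\|E\|_p^p=\sum_l\mu_l(E)^p$. A norm without subscript is the Euclidean or the operator norm.

## 2. The RRE and the MPE

Let $r_0\ne0$ and put
$$V_k=\operatorname{span}\{r_0,Cr_0,\dots,C^{k-1}r_0\},\qquad W_k=CV_k,\qquad V_0=W_0=\{0\}.$$
Let $d\le\infty$ be the degree of the minimal polynomial of $C$ for $r_0$. The residual of the RRE is $r_k=r_0-P_{W_k}r_0$, and it is nonzero for $k<d$. For $1\le k\le d$, we set
$$\sigma_k=\frac{\|r_k\|}{\|r_{k-1}\|},\qquad c_k=\sqrt{1-\sigma_k^2},$$
together with $\sigma_0=0$ and $c_0=1$. Stagnation at step $k$ means that $c_k=0$.

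The facts in this section are known [4], [6]. We derive them in the form needed later.

Let $v_k$ and $w_k$ be unit vectors spanning $V_k\ominus V_{k-1}$ and $W_k\ominus W_{k-1}$, and let $z_k=r_k/\|r_k\|$ and $v_1=z_0$. We have $V_k=W_{k-1}\oplus\operatorname{span}\{z_{k-1}\}$. Hence, for $1\le k<d$, the plane $V_{k+1}\ominus W_{k-1}$ has the two orthonormal bases $\{z_{k-1},v_{k+1}\}$ and $\{w_k,z_k\}$. Since $r_k=r_{k-1}-(r_{k-1},w_k)w_k$, the signs of $w_k$ and $v_{k+1}$ can be chosen so that
$$z_{k-1}=c_kw_k+\sigma_kz_k,\qquad z_k=\sigma_kz_{k-1}+c_kv_{k+1},\tag{2.1}$$
$$c_kz_k=v_{k+1}+\sigma_kw_k,\qquad c_kz_{k-1}=w_k+\sigma_kv_{k+1}.\tag{2.2}$$
These relations also hold for $k=0$ if we put $w_0=z_{-1}=0$. When $d$ is finite, they hold for $k=d$ with $v_{d+1}=z_d=0$.

Write $y\in W_k$ as $y'+\beta w_k$ with $y'\in W_{k-1}$. Then $P_{V_k}y=y'+\beta c_kz_{k-1}$, and so
$$\|P_{V_k}y\|\ge c_k\|y\|\qquad(y\in W_k).\tag{2.3}$$
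Thus, if $c_k\neq0$, the oblique projector $Q_k$ onto $W_k$ and orthogonal to $V_k$ is well defined. If $c_k=0$, then $w_k\perp V_k$ and the MPE breaks down.

The residual $\rho_k=r_0-Q_kr_0$ of the MPE is a multiple of $v_{k+1}$, and $\rho_k-r_k\perp z_k$. Therefore
$$\|\rho_k\|=\|r_k\|/c_k .\tag{2.4}$$
So a small $c_k$ means both a near stagnation of the RRE and a peak of the MPE.

## 3. Analysis of two steps of opposite parity

For $0\le j<k\le d$, let
$$X_{j,k}=V_k\ominus W_j,\qquad G_{j,k}=W_k\cap V_j^\perp .$$
The space $X_{j,k}$ has dimension $k-j$, and it has the two orthonormal bases
$$\{z_j,v_{j+2},\dots,v_k\}\qquad\text{and}\qquad\{w_{j+1},\dots,w_{k-1},z_{k-1}\}.\tag{3.1}$$
The next lemma relates the progress at steps $j$ and $k$ to the quadratic forms of $C$ and $C^{-1}$. These forms depend only on the symmetric parts.

**Lemma 1.** *Let $0\le j<k\le d$, with $k-j$ odd and $c_jc_k\ne0$. There exist unit vectors $x\in X_{j,k}$ and $g\in G_{j,k}$ such that*
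$$c_j^2c_k^2\le(1-\sigma_j^2\sigma_k^2)\,(x,Cx)\,(g,C^{-1}g).\tag{3.2}$$
*If $j=0$, then $g=Cx/\|Cx\|$.*

*Proof.* Put $X=X_{j,k}$. This real space has odd dimension, so there is a unit vector $x\in X$ with
$$P_XCx=\lambda x,\qquad \lambda=(x,Cx).$$
Set $y=Cx-Q_jCx$, where $Q_0=0$. Then $y\in G_{j,k}$, and $P_Xy=\lambda x$ because $W_j\perp X$. Moreover, $C^{-1}y=x-u$ for some $u\in V_j$. Since $y\perp V_j$,
$$(y,C^{-1}y)=(y,x)=\lambda.\tag{3.3}$$

The vector $y$ is not zero. Otherwise $x$ would belong to $V_j\cap X\subset V_{j+1}\ominus W_j$, so that $x=\pm z_j$ and $x\perp v_{j+1}$. This contradicts $(z_j,v_{j+1})=c_j\neq0$.

Now $y$ lies in $W_j\oplus X\oplus\operatorname{span}\{v_{k+1}\}$. If $j\geq1$, it is orthogonal to $W_{j-1}\subset V_j$. Hence
$$y=(y,w_j)w_j+\lambda x+(y,v_{k+1})v_{k+1}.$$
We have $y\perp z_{j-1}$ and $y\perp z_k$, while $z_j$ and $z_{k-1}$ belong to $X$. Thus (2.1) gives
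$$c_j(y,w_j)=-\sigma_j\lambda(x,z_j),\qquad c_k(y,v_{k+1})=-\sigma_k\lambda(x,z_{k-1}).$$
It follows that
$$\|y\|^2\le\lambda^2\Big(1+\frac{\sigma_j^2}{c_j^2}+\frac{\sigma_k^2}{c_k^2}\Big)=\lambda^2\,\frac{1-\sigma_j^2\sigma_k^2}{c_j^2c_k^2}.$$
For $g=y/\|y\|$, (3.3) gives $(x,Cx)(g,C^{-1}g)=\lambda^2/\|y\|^2$, and (3.2) follows. □

Let us define
$$\gamma(C)=\sup_{x\ne0}\frac{|(x,Cx)|}{\|x\|\,\|Cx\|}.$$
For a matrix, $\gamma(C)=0$ if and only if $C$ is skew symmetric, and $\gamma(C)<1$ if and only if $C$ has no real eigenvalue.

**Theorem 1.** *For every $r_0$ and every odd $k\le d$,*
$$c_k\le\gamma(C)\le\|C_sC^{-1}\|.$$

*Proof.* We may assume $c_k\neq0$. Lemma 1 with $j=0$ gives $c_k^2\le(x,Cx)^2/\|Cx\|^2$. The second inequality follows from $(x,Cx)=(x,C_sC^{-1}Cx)$. □

*Remarks.* 1. For $C_s=0$, this is Theorem 5 of [9]. Since $\gamma(C)$ is the supremum of $c_1$ over $r_0$, no odd step can do better than the best first step.

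2. By (2.4), at an odd step the MPE either breaks down or satisfies $\|\rho_k\|\ge\|r_{k-1}\|\sqrt{1-\gamma^2}/\gamma$, where $\gamma=\gamma(C)$.

3. The data must be real. The skew Hermitian matrix $iI$ gives $c_1=1$.

## 4. Analysis of a complete run

Theorem 1 says nothing once $C$ has a real eigenvalue, and a perturbation of rank one can create one. To go further, we add up (3.2) along the run. We call a finite family of pairs $(j_i,k_i)$ *admissible* if
$$0\le j_1<k_1\le j_2<k_2\le\dots\le j_m<k_m\le d$$
and every $k_i-j_i$ is odd. The pairs $(k-1,k)$ of consecutive steps form such a family.

**Lemma 2.** *Let $(j_i,k_i)$ be admissible, and let $x_i\in X_{j_i,k_i}$ and $g_i\in G_{j_i,k_i}$ be unit vectors. Then, for every vector $u$,*
$$\sum_i(c_{j_i}^2+c_{k_i}^2)(u,x_i)^2\le8\|u\|^2,\qquad\sum_i(u,g_i)^2\le2\|u\|^2.$$

*Proof.* Write $(j,k)=(j_i,k_i)$. We bound $(u,x_i)^2$ by $\|P_{X_{j,k}}u\|^2$ and expand this norm in each of the bases (3.1). Using (2.2), we obtain
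$$c_j^2(u,x_i)^2\le2(u,w_j)^2+2\sum_{l=j+1}^k(u,v_l)^2,$$
$$c_k^2(u,x_i)^2\le2(u,v_{k+1})^2+2\sum_{l=j+1}^k(u,w_l)^2.$$
The intervals $(j_i,k_i]$ are disjoint. By Bessel's inequality, each right-hand side sums over $i$ to at most $4\|u\|^2$.

Next, $g_i$ lies in the span of $v_{j+1},\dots,v_{k+1}$, and each $v_l$ occurs in at most two of these lists. This gives the second inequality. □

The first inequality is of Hardy type, and its proof resembles the one for the Cesàro operator in [3]. We can now prove the main result.

**Theorem 2.** *Let $C$ be a real nonsingular matrix, or an invertible operator with $C_s$ compact. For every $r_0$, every admissible family and $1\le p<\infty$,*
$$\sum_i(c_{j_i}c_{k_i})^p\le4\,\|C_s\|_p^{p/2}\,\|(C^{-1})_s\|_p^{p/2}\le4\,\|C^{-1}\|^p\,\|C_s\|_p^p.\tag{4.1}$$
*Moreover, for every convex function $f:[0,\infty)\to[0,\infty)$ with $f(0)=0$,*
$$\sum_if(c_{j_i}c_{k_i})\le5\sum_lf\big(\|C^{-1}\|\,\mu_l(C_s)\big).\tag{4.2}$$

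*Proof.* Put $\alpha=\|C^{-1}\|$, $\mu_l=\mu_l(C_s)$ and $\mu_l'=\mu_l((C^{-1})_s)$. From $(C^{-1})_s=C^{-1}C_sC^{-T}$ we get $\mu_l'\le\alpha^2\mu_l$, which proves the second inequality in (4.1).

Discard the pairs with $c_{j_i}c_{k_i}=0$. For the others, take $x_i$ and $g_i$ from Lemma 1 and set
$$\delta_i=1-\sigma_{j_i}^2\sigma_{k_i}^2,\qquad a_i=\delta_i|(x_i,C_sx_i)|,\qquad b_i=|(g_i,(C^{-1})_sg_i)|.$$
Then
$$(c_{j_i}c_{k_i})^2\le a_ib_i,\qquad 0\le\delta_i\le\min\{1,\;c_{j_i}^2+c_{k_i}^2\}.$$

Let $(u_l)$ be an orthonormal basis of eigenvectors of $C_s$, with eigenvalues $\lambda_l$. The function $f$ is nondecreasing, and $f(\delta t)\le\delta f(t)$ for $0\le\delta\le1$. So Jensen's inequality gives
$$f(a_i)\le\delta_i\sum_lf(|\lambda_l|)\,(u_l,x_i)^2 .$$
We sum over $i$ and apply Lemma 2 to each $u_l$. Treating $b_i$ in the same way, we find
$$\sum_if(a_i)\le8\sum_lf(\mu_l),\qquad\sum_if(b_i)\le2\sum_lf(\mu_l').\tag{4.3}$$
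With $f(t)=t^p$, the Cauchy–Schwarz inequality yields
$$\sum_i(c_{j_i}c_{k_i})^p\le\Big(\sum_ia_i^p\Big)^{1/2}\Big(\sum_ib_i^p\Big)^{1/2}\le4\|C_s\|_p^{p/2}\|(C^{-1})_s\|_p^{p/2}.$$

Finally, $c_{j_i}c_{k_i}\le\frac12(\alpha a_i+b_i/\alpha)$. We use convexity and apply (4.3) to the functions $f(\alpha t)$ and $f(t/\alpha)$. The left side of (4.2) is then at most
$$4\sum_lf(\alpha\mu_l)+\sum_lf(\mu_l'/\alpha)\le5\sum_lf(\alpha\mu_l).\qquad\square$$

Fix $0<\tau\le1$, and call the step $k\ge0$ *productive* if $c_k\ge\tau$. List the productive steps in increasing order. Let $n(\tau)$ be the number of times that two neighbours in this list have opposite parity. Between two such changes, all the productive steps have the same parity, so $c_k<\tau$ at every second step.

**Corollary 1.** *Under the assumptions of Theorem 2, the following bounds hold for every $r_0$.*

i) $n(\tau)\le4\tau^{-2}\big(\|C_s\|_1\|(C^{-1})_s\|_1\big)^{1/2}$.

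ii) *If $C_s$ has rank $q$, then* $n(\tau)\le4q\,\tau^{-2}\big(\|C_s\|\,\|C^{-1}\|\big)^{1/2}$.

iii) *If $\|C^{-1}\|\,\mu_{q+1}(C_s)\le\varepsilon<\tau^2$, then* $n(\tau)\le5q\,\|C_s\|\,\|C^{-1}\|/(\tau^2-\varepsilon)$.

*Proof.* Any finite set of changes of parity is an admissible family with $c_{j_i}c_{k_i}\ge\tau^2$. So i) follows from (4.1). In ii), the operator $(C^{-1})_s$ has rank $q$ and norm at most $\|C^{-1}\|$, and we apply i). For iii), take $f(t)=\max\{t-\varepsilon,0\}$ in (4.2). □

**Theorem 3.** *For $p=1$, the constant 4 cannot be lowered in either bound of (4.1), even for consecutive steps and matrices whose symmetric part has rank one. For $0<p<1$, neither bound holds with a constant independent of $N$.*

*Proof.* Let $R_k=|(w_k,Cv_k)|$ be the distance from $Cv_k$ to $W_{k-1}$. Since $z_{k-1}-c_{k-1}v_k\in V_{k-1}$ and $z_{k-1}\perp W_{k-1}$,
$$(z_{k-1},Cz_{k-1})=c_{k-1}(z_{k-1},Cv_k)=c_{k-1}c_k(w_k,Cv_k).$$
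Using also $V_{k+1}=W_{k-1}\oplus\operatorname{span}\{z_{k-1},v_{k+1}\}$, we obtain
$$c_{k-1}c_k=\frac{|(z_{k-1},C_sz_{k-1})|}{R_k},\qquad R_k^2=(z_{k-1},Cv_k)^2+(v_{k+1},Cv_k)^2.\tag{4.4}$$

Let $N=2n$ and $0<t<1$. Let $S$ be the skew symmetric tridiagonal matrix with subdiagonal $1,t,1,t,\dots,1$. With $e_0=e_{2n+1}=0$,
$$Se_{2i+1}=e_{2i+2}-te_{2i},\qquad Se_{2i+2}=te_{2i+3}-e_{2i+1}\qquad(0\le i<n).$$
The matrix $S$ differs from an orthogonal matrix by a matrix of norm at most $t$. Hence $\|S^{-1}\|\le1/(1-t)$.

For the matrix $S$ and $r_0=e_1$, we have $d=2n$ and $v_k=\pm e_k$. Put $\beta_i^2=\sum_{l=0}^it^{2l}$. The unit vector $\beta_i^{-1}\sum_{l=0}^it^{i-l}e_{2l+1}$ lies in $V_{2i+1}$ and is orthogonal to $W_{2i+1}$. Up to sign, it is therefore equal to both $z_{2i}$ and $z_{2i+1}$. By (4.4),
$$R_{2i+1}=1,\qquad R_{2i+2}^2\le\beta_i^{-2}+t^2 .$$
The last bound lies in $[1,2]$ and tends to 1 as $i\to\infty$.

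Now take
$$C=S+\varepsilon uu^T,\qquad u=n^{-1/2}\sum_{l=0}^{n-1}e_{2l+1}.$$
For fixed $n$ and $\varepsilon\downarrow0$, the quantities $z_k$, $R_k$ and $\|C^{-1}\|$ tend to their values for $S$. So, for $k=2i+1$ and $k=2i+2$, (4.4) gives
$$\lim_{\varepsilon\downarrow0}\frac{c_{k-1}c_k}{\|C^{-1}\|\,\|C_s\|_p}\ge\frac{1-t}{n}\,\omega_i,\qquad\omega_i=\frac{\big(\sum_{l=0}^it^l\big)^2}{\beta_i^2\,(\beta_i^{-2}+t^2)^{1/2}} .$$
Here $\omega_i\ge1/\sqrt2$, and $\omega_i\to(1+t)/(1-t)$ as $i\to\infty$.

As $n\to\infty$, the sum of these $2n$ lower bounds tends to $2(1+t)$, which is arbitrarily close to 4. For $p<1$, the sum of their $p$th powers tends to infinity. This proves both assertions for the larger bound in (4.1), and hence for the smaller one. □

*Remarks.* 1. If $C$ is a matrix with $C_s$ positive semidefinite, (4.1) gives
$$\sum_kc_{k-1}c_k\le4\sqrt{\operatorname{tr}C\;\operatorname{tr}C^{-1}}.$$
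This bound depends only on the eigenvalues, however nonnormal $C$ may be.

2. We have $c_{k-1}c_k=|(v_k,w_k)|$. These numbers are the moduli of the diagonal entries of the orthogonal factor of the Arnoldi matrix. Factors of this kind were used for a posteriori convergence bounds in [11].

3. The extrapolation in each cycle of the incomplete RRE of [9] is a run of the RRE from a new residual. Theorems 1 and 2 therefore hold within every cycle.

## 5. Operators without real essential spectrum

We now determine the parity on which an infinite run settles. The space is infinite dimensional, and we assume:

(F) $C-\lambda I$ is a Fredholm operator for every real $\lambda$.

Spectra refer to the complexified operator. Let $\Omega$ be the unbounded component of the set of $\lambda\in\mathbb C$ for which $C-\lambda I$ is Fredholm. By (F), it contains $\mathbb R$. We use two standard facts [10, Chap. IV]. The set $\Omega$ is unchanged by compact perturbations. The spectrum in $\Omega$ consists of isolated eigenvalues of finite algebraic multiplicity.

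In particular, $C$ has finitely many real eigenvalues. Let $\Pi$ be the Riesz projector associated with them, and define
$$\nu(C)=\operatorname{rank}\Pi,\qquad\nu=\text{the degree of the minimal polynomial of }C\text{ for }\Pi r_0 .$$
Thus $\nu$ counts, with multiplicity, the real eigenvalues present in $r_0$.

We say that $r_0$ is *generic* if it is not orthogonal to any real eigenvector of $C^T$. In that case $\nu=\nu(C)$. Indeed, otherwise the vectors of the range of $\Pi^T$ that are orthogonal to all the $C^l\Pi r_0$ would form a nonzero $C^T$-invariant subspace. It would contain a real eigenvector orthogonal to $r_0$. When the real eigenvalues are geometrically simple, the generic vectors are those outside finitely many hyperplanes.

Finally, let
$$\gamma_e(C)=\sup\ \limsup_{n\to\infty}\frac{|(x_n,Cx_n)|}{\|Cx_n\|},$$
where the supremum is over the sequences of unit vectors that tend weakly to zero.

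**Theorem 4.** *Let $C$ be invertible and satisfy* (F), *and let $d=\infty$. Then $r_k\to0$, $z_k\to0$ weakly, and*
$$\limsup_{k\to\infty,\ k-\nu\ \mathrm{odd}}c_k\le\gamma_e(C)<1 .$$

*Proof.* a) Let $\mathcal V$ be the closure of $\bigcup_kV_k$. For $x\in\mathcal V$ and $y\perp\mathcal V$, the analytic function $((C-\lambda I)^{-1}x,y)$ vanishes for large $|\lambda|$. It therefore vanishes on $\Omega$ minus the spectrum, which is connected and contains 0. Hence $C\mathcal V=\mathcal V$, and $\bigcup_kW_k$ is dense in $\mathcal V$. This gives $r_k\to0$. Since $z_k\in\mathcal V\ominus W_k$, it also gives $z_k\to0$ weakly.

b) Let $M$ be the largest norm of the inverse of $C-\lambda I$ in the Calkin algebra, for real $|\lambda|\le\|C\|$. It is finite by (F). Let $x_n$ be unit vectors tending weakly to zero, and let $\lambda_n=(x_n,Cx_n)$. Passing to subsequences on which $\lambda_n$ converges, we see that
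$$\liminf\big(\|Cx_n\|^2-\lambda_n^2\big)=\liminf\|Cx_n-\lambda_nx_n\|^2\ge M^{-2}.$$
Hence $\gamma_e(C)^2\le1-(M\|C\|)^{-2}<1$.

c) Let $\pi$ be the minimal polynomial for $\Pi r_0$, and put $h=\pi(C)r_0\in\ker\Pi$. For $k>\nu$, let
$$U_k=\operatorname{span}\{h,Ch,\dots,C^{k-\nu-1}h\},$$
and let $U$ be the closure of $\bigcup_kU_k$. Then $CU\subset U\subset\ker\Pi$ and $\dim U_k=k-\nu$. Division by $\pi$ shows that $V_k=V_\nu+U_k$.

Since $\Pi$ is injective on $V_\nu$, there is an $\eta>0$ such that $\operatorname{dist}(u,U)\ge\eta\|u\|$ for all $u\in V_\nu$. A unit vector $y\in V_k\ominus U_k$ can thus be written $y=u-P_{U_k}u$, with $u\in V_\nu$ and $\|u\|\le1/\eta$. Therefore
$$\|P_Uy\|\le\varepsilon_k:=\eta^{-1}\,\|(P_U-P_{U_k})|_{V_\nu}\|.\tag{5.1}$$
As $V_\nu$ has finite dimension, $\varepsilon_k\to0$.

d) If $k-\nu$ is odd, there is a unit vector $x_k\in U_k$ with $P_{U_k}Cx_k=\lambda_kx_k$, where $\lambda_k=(x_k,Cx_k)$. We have $Cx_k\in W_k\cap U$. So (2.3) and (5.1) give
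$$c_k\|Cx_k\|\le\|P_{V_k}Cx_k\|\le|\lambda_k|+\varepsilon_k\|Cx_k\| .$$
It remains to show that $x_k\to0$ weakly.

Suppose that $x_k\to x$ weakly and $\lambda_k\to\lambda$ along a subsequence. Then $Cx-\lambda x$ belongs to $U$ and is orthogonal to every $U_l$, so it is zero. Since $\lambda$ is real, $x$ lies in the range of $\Pi$. It also lies in $U\subset\ker\Pi$. Hence $x=0$. □

The parity of $\nu(C)$ can be found without computing any eigenvalue. The following argument is the usual one for the stability of the mod 2 index of Atiyah and Singer [1].

**Lemma 3.** *Let $C_0$ be bounded and satisfy* (F), *and let $K$ be real and compact. Then $\nu(C_0+K)\equiv\nu(C_0)\pmod2$. In particular, if $S$ is skew symmetric and Fredholm and $a$ is real, then*
$$\nu(aI+S+K)\equiv\dim\ker S\pmod 2.$$

*Proof.* The operators $C_0+tK$, $0\le t\le1$, have the same set $\Omega$. Fix $t_0$ and $L>\|C_0\|+\|K\|$. Choose $\delta>0$ so that the rectangle $|\mathrm{Re}\,\lambda|\le L$, $|\mathrm{Im}\,\lambda|\le\delta$ lies in $\Omega$ and contains no nonreal eigenvalue of $C_0+t_0K$.

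For $t$ near $t_0$, the Riesz projector of this rectangle has constant rank. The nonreal eigenvalues inside it occur in conjugate pairs with equal multiplicities. So the parity of $\nu(C_0+tK)$ is locally constant, hence constant.

The operator $aI+S$ is normal and satisfies (F). Its only possible real eigenvalue is $a$, so $\nu(aI+S)=\dim\ker S$. □

**Theorem 5.** *Let $C$ be invertible with $C_s$ compact, let $\kappa=\|C\|\,\|C^{-1}\|$, and let $d=\infty$. Then* (F) *holds, and:*

i) $\displaystyle\lim_{k-\nu\ \mathrm{odd}}\frac{\|r_k\|}{\|r_{k-1}\|}=1\quad$ *and* $\quad\displaystyle\limsup_{k-\nu\ \mathrm{even}}\frac{\|r_k\|}{\|r_{k-1}\|}\le\frac{\kappa^2-1}{\kappa^2+1}$.

ii) *If $\|C_s\|_p<\infty$ for some $1\le p<\infty$, then $\sum_{k-\nu\ \mathrm{odd}}c_k^p<\infty$.*

iii) *If $r_0$ is generic, then $\nu\equiv\dim\ker C_t\pmod2$.*

*Proof.* For real $\lambda\neq0$, the operator $C-\lambda I$ is a compact perturbation of the invertible operator $-(C_t+\lambda I)$. For $\lambda=0$, it is invertible. So (F) holds, $C_t$ is Fredholm, and iii) follows from Lemma 3.

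Since $C_s$ is compact, $\gamma_e(C)=0$. Theorem 4 then gives the first limit in i).

For the second, let $\beta=2/(\|C\|^2+\|C^{-1}\|^{-2})$. As in [9, Theorem 11], we compare two steps with a correction along $C^2r_{k-1}$. From $C^2=2C_sC-C^TC$ we get
$$\sigma_k\sigma_{k+1}\le\|(I+\beta C^2)z_{k-1}\|\le\|I-\beta C^TC\|+2\beta\|C_sCz_{k-1}\| .$$
The first term on the right equals $(\kappa^2-1)/(\kappa^2+1)$. The second tends to zero because $z_k\to0$ weakly. Since $\sigma_{k+1}\to1$ when $k-\nu$ is even, i) is proved.

By Theorem 2, $\sum_k(c_{k-1}c_k)^p<\infty$. By i), $c_{k-1}$ is bounded away from zero for large $k$ with $k-\nu$ odd. This proves ii). □

When $C_s$ is Hilbert–Schmidt, ii) shows that the product of the $\sigma_k$ over $k-\nu$ odd is positive. Half of all the steps, taken together, then reduce the residual by only a finite factor.

For the operators in the next corollary, superlinear convergence follows from polynomial compactness [13]. Theorem 4 shows how it is divided between the steps.

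**Corollary 2.** *Let $C=aI+bJ+K$ be invertible, where $b\ne0$, $J^T=-J$, and $J^2+I$ and $K$ are compact. If $d=\infty$, then*
$$\lim_{k-\nu\ \mathrm{even}}\frac{\|r_k\|}{\|r_{k-1}\|}=0,\qquad\lim_{k-\nu\ \mathrm{odd}}\frac{\|r_k\|}{\|r_{k-1}\|}=\frac{|b|}{\sqrt{a^2+b^2}} .$$
*For generic $r_0$, we have $\nu\equiv\dim\ker J\pmod2$.*

*Proof.* Let $\chi(\lambda)=((\lambda-a)^2+b^2)/(a^2+b^2)$. The operator $\chi(C)$ is compact and $\chi$ has no real zero, so (F) holds.

For unit vectors $x_n$ tending weakly to zero, $(x_n,Cx_n)\to a$ and $\|Cx_n\|^2\to a^2+b^2$. Thus $\gamma_e(C)=|a|/\sqrt{a^2+b^2}$, and Theorem 4 gives
$$\liminf_{k-\nu\ \mathrm{odd}}\sigma_k\ge\frac{|b|}{\sqrt{a^2+b^2}}.$$
On the other hand, since $z_k\to0$ weakly and $\chi(0)=1$,
$$\sigma_k\le\min_\beta\|z_{k-1}-\beta Cz_{k-1}\|\to\frac{|b|}{\sqrt{a^2+b^2}},\qquad\sigma_k\sigma_{k+1}\le\|\chi(C)z_{k-1}\|\to0 .$$
Both limits follow. The last assertion comes from Lemma 3. □

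In particular, the bound $\gamma_e(C)$ of Theorem 4 is attained.

## 6. Examples

### Example 1

The rank of $C_s$ alone does not control the staircase. Let $T$ be the upper triangular matrix of order $N$ with ones on the diagonal and twos above it, and let $Z$ be the lower shift. Take $C=T+\varepsilon(Z-Z^T)$, with $\varepsilon>0$, and $r_0=e_1$. All the entries of $C_s$ are equal to 1, so its rank is one.

For $k<N$ we have $\sigma_k=|(v_{k+1},Cv_k)|/R_k\le\varepsilon\|C^{-1}\|$. Hence, as $\varepsilon\to0$, every step becomes productive and $\sum_kc_{k-1}c_k\to N$. At the same time,
$$\sqrt{\operatorname{tr}C\,\operatorname{tr}C^{-1}}\to N.$$
So the first bound in (4.1), with $p=1$, has the right order for large perturbations too.

### Example 2

On $\ell^2$, let $S$ be skew symmetric and tridiagonal, with subdiagonal $h_1,h_2,\ldots=t,1,t,1,\dots$, where $t>0$ and $t\ne1$. This is a real skew symmetric form of the chain of Su, Schrieffer and Heeger [16]. It is Fredholm. Its kernel is spanned by $(1,0,t,0,t^2,\dots)$ if $t<1$, and it is trivial if $t>1$.

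Take $C=S+\alpha e_1e_1^T$, with $\alpha\ne0$, and $r_0=e_1$. The operator $C$ is Fredholm of index zero. It is injective, since $Cx=0$ gives $\alpha x_1^2=(x,Cx)=0$ and then $x=0$ by recurrence. So $C$ is invertible.

Its leading principal minors satisfy $D_0=1$, $D_1=\alpha$ and $D_k=h_{k-1}^2D_{k-2}$. The usual formula $\|\rho_k\|=h_1\cdots h_k/|D_k|$ gives
$$\|\rho_{2i}\|=t^{-i},\qquad\|\rho_{2i+1}\|=t^{i+1}/|\alpha| .$$

If $t>1$, the MPE converges along the even steps and diverges along the odd ones, however large $\alpha$ is. If $t<1$, the roles are exchanged, however small $\alpha$ is. This agrees with Theorem 5 iii). A nonsingular leading section of $C$ of order $N$ has the same first $N-1$ residual norms, so the exchange is also seen with finite matrices.

### Example 3

On the real space $L^2(0,2\pi)$, let $J$ be the Hilbert transform, defined by
$$J1=0,\qquad J\cos nt=\sin nt,\qquad J\sin nt=-\cos nt\qquad(n\ge1).$$
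Consider a singular integral operator $C=aI+bJ+K$ that is invertible, with $b\ne0$ and $K$ compact. Here $\dim\ker J=1$.

By Corollary 2, for a generic $r_0$ with $d=\infty$, the residual ratios tend to zero along the odd steps and to $|b|/\sqrt{a^2+b^2}$ along the even steps, whatever $K$ is. For an equation of the first kind ($a=0$), the RRE therefore stagnates asymptotically at the *even* steps. This is the opposite of its behaviour for a skew symmetric matrix.
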